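\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[french,english]{babel}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\btau}{\boldsymbol{\tau}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\EE}{\mathbb{E}}
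\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\title{Regularization for inhomogeneous Gibbs point processes with exponentially many covariates and interaction terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Papangelou conditional intensity of a Gibbs point process is commonly modelled as a log-linear function of $p$ covariates and interaction statistics, only $s$ of which are active. From one pattern with $\mu$ points on average, the adaptive lasso is known to be sparse and to converge at rate $\sqrt{p/\mu}$ when $p^4=o(\mu)$. We prove sparsity and the rate $\sqrt{s/\mu}$ as soon as $s\log(ep/s)=o(\mu)$, under a truncated eigenvalue condition. We also show that the ordinary lasso attains the minimax rate $\sqrt{s\log(ep/s)/\mu}$. The results need neither finite range, nor local stability, nor mixing.
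\end{abstract}
\selectlanguage{french}
\begin{abstract}
Nous \'etudions la pseudo-vraisemblance p\'enalis\'ee d'un processus ponctuel de Gibbs \`a $p$ param\`etres, dont $s$ sont non nuls, ayant $\mu$ points en moyenne. Sous une condition de valeur propre tronqu\'ee, le lasso adaptatif est parcimonieux et converge \`a la vitesse $\sqrt{s/\mu}$ d\`es que $s\log(ep/s)=o(\mu)$, et le lasso atteint la vitesse minimax. Aucune hypoth\`ese de port\'ee finie, de stabilit\'e locale ou de m\'elange n'est requise.
\end{abstract}
\selectlanguage{english}

\section{Introduction}

The position of a tree in a forest depends both on the environment and on the neighbouring trees. Gibbs point processes describe the two effects through the Papangelou conditional intensity. Once covariates, interaction scales and their products are all candidates, the model can have more parameters than the pattern has points. Penalized pseudo-likelihood is then the usual fitting method \citep{rajala,ba}.

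The theory has remained confined to much smaller models. Let $\mu_n$ be the mean number of points, $p_n$ the number of parameters and $s_n$ the number of active ones. \citet[Theorem~2]{cbc} show that the adaptive lasso with possibly random weights is sparse and converges at rate $\sqrt{p_n/\mu_n}$, provided $p_n^4/\mu_n\to0$. For the conditional intensity they require finite range and local stability. They also take as hypotheses a bound on the score and the concentration of the random Hessian. \citet{ba} obtain the same rate in increasing domains, with $p_n$ negligible relative to the volume. They fix the numbers of active covariates and of interaction terms, and assume a lower bound on the Hessian for every configuration. They identify the lack of concentration inequalities for inhomogeneous Gibbs processes as the obstacle to finite-sample results.

This paper improves the conditional intensity part of the theorem of \citet{cbc}, which includes Poisson processes. The rate becomes $\sqrt{s_n/\mu_n}$. The growth condition becomes $s_n\log(ep_n/s_n)=o(\mu_n)$ under a truncated eigenvalue condition, and this cannot be weakened for an estimator that does not know the active set. Infinite range and singular potentials are allowed, and the required bounds on the score and on the curvature are proved. Two tools make this possible: a second moment inequality in $\ell^q$ norms for innovations (Lemma~\ref{lem:nem}), and an exponential lower deviation bound for the curvature which holds regardless of phase transitions (Proposition~\ref{prop:curv}). We do not treat the first-order intensity of non-Poisson processes, for which see \citet{ccl18,ccl23} and \citet{cheng}.

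Section~\ref{sec:spp} introduces the models and Section~\ref{sec:low} the pseudo-likelihood. The results are in Section~\ref{sec:high} and their proofs in the appendices.

\section{Spatial point processes}\label{sec:spp}

\subsection{Notation and intensity functions}

Let $\bX$ be a random locally finite subset of a Borel set $S\subseteq\RR^d$, with $k$-th order intensity functions $\rho^{(k)}$. It has Papangelou conditional intensity $\lambda$ if the Georgii--Nguyen--Zessin (GNZ) formula
\begin{equation}\label{eq:gnz}
\EE\sum_{u\in\bX}h(u,\bX\setminus u)=\EE\int_S h(u,\bX)\lambda(u,\bX)\,\dd u
\end{equation}
holds for all measurable $h\ge0$; see \citet{dereudre}. Several distributions may satisfy \eqref{eq:gnz} with the same $\lambda$. We never assume uniqueness or ergodicity.

We write $|\bx|$ for cardinality and $\bx\triangle\by$ for symmetric difference. For $\bw\in\RR^p$, $\|\bw\|$ is the Euclidean norm, $\|\bw\|_q$ the $\ell^q$ norm, $\bw_J$ the subvector indexed by $J$, and $\|\bw\|_{(k)}=\max_{|J|=k}\|\bw_J\|$.

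\subsection{Inhomogeneous parametric models}

We consider the exponential family
\begin{equation}\label{eq:model}
\lambda(u,\bx;\bbeta)=\exp\{\bbeta^\top\bz(u,\bx)\},\qquad\bbeta\in\RR^p.
\end{equation}
Components of $\bz$ that do not depend on $\bx$ are covariates, and the others are interaction statistics. Put $\bk(u,v)=\bz(u,\{v\})-\bz(u,\emptyset)$. The model is \emph{pairwise} if $\bz(u,\bx)=\bz(u,\emptyset)+\sum_{v\in\bx}\bk(u,v)$, as for the Strauss and Lennard-Jones models. It has \emph{finite range} if $\bz(u,\bx)$ depends only on the points of $\bx$ within a given distance of $u$. We call it \emph{locally stable} if $\lambda(u,\bx)/\lambda(u,\emptyset)$ is bounded.

\section{Pseudo-likelihood inference for parametric $\lambda$}\label{sec:low}

The process is observed in a bounded window $D\subseteq S$. Let $W\subseteq D$ be a possibly eroded version of $D$, and set $\bz_D(u,\bx)=\bz(u,\bx\cap D)$. The log-pseudo-likelihood is
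\[
\ell(\bbeta)=\sum_{u\in\bX\cap W}\bbeta^\top\bz_D(u,\bX\setminus u)-\int_W\lambda(u,\bX\cap D;\bbeta)\,\dd u .
\]
It uses only observed points, and it is concave and upper semicontinuous with values in $[-\infty,\infty)$. Its gradient is denoted by $\ell^{(1)}$, and its negative Hessian is
\[
\bH(\bbeta;\bX)=\int_W\bz_D(u,\bX)\bz_D(u,\bX)^\top\lambda(u,\bX\cap D;\bbeta)\,\dd u .
\]

For fixed $p$ and stationary finite range models, the maximizer of $\ell$ was studied by \citet{jm} and \citet{jk}. \citet{cl} treat stationary pairwise models with infinite range, again for fixed $p$. High-dimensional results from one realization are available for Ising models \citep{dagan}. The closest to ours are those of \citet{mukherjee}, on logistic regression with an Ising term on $N$ sites. They obtain the rate $\sqrt{s\log p/N}$ when the interaction is known and $s^2\log p=o(N)$, and they handle one unknown interaction parameter when $p=o(N)$.

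\section{Inference for sparse conditional intensity}\label{sec:high}

\subsection{Setting and additional notation}

The process, the sets $S,D,W$, the statistics $\bz$ and the true parameter $\bbeta_0\in\RR^{p_n}$ may all depend on $n$. We write $\lambda(u,\bx)=\lambda(u,\bx;\bbeta_0)$. The vector $\bbeta_0$ vanishes outside a set $I$ of $s_n\ge1$ indices. Let
\[
\mu_n=\EE|\bX\cap W|,\qquad r_n=\sqrt{\frac{s_n\log(ep_n/s_n)}{\mu_n}},\qquad\pi(\dd u)=\lambda(u,\emptyset)\,\dd u .
\]
The adaptive lasso \citep{zou} maximizes over $\RR^{p_n}$ the function
\[
Q(\bbeta)=\frac1{\mu_n}\ell(\bbeta)-\sum_{j=1}^{p_n}\tau_{n,j}|\beta_j| .
\]
The weights $\tau_{n,j}\in[0,\infty]$ may depend on the data in any way, and $\infty\cdot0=0$. We put $a_n=\max_{j\in I}\tau_{n,j}$ and $b_n=\min_{j\notin I}\tau_{n,j}$.

Interactions are measured by a non-increasing function $g_0:(0,\infty)\to[0,\infty)$, independent of $n$, such that $\int_{\RR^d}\min\{1,g_0(\|w\|)\}\dd w<\infty$. It may be unbounded near zero. Given a scale $\alpha_n>0$, let
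\[
|u-v|_n=\alpha_n^{1/d}\|u-v\|,\qquad g(u,v)=g_0(|u-v|_n),\qquad\bar g=\min(1,g).
\]
The crowding of $\bx$ around $u$ is described by
\[
A(u,\bx)=\sum_{v\in\bx}g(u,v),\qquad A^*(u,\bx)=A(u,\bx)+\sum_{v\in\bx}\bar g(u,v)A(v,\bx\setminus v).
\]
Finally, $\cK=\{\bphi\in\RR^{p_n}:\|\bphi\|=1,\ \|\bphi\|_1\le6\sqrt{s_n}\}$ is the set of approximately sparse directions.

\subsection{Asymptotic results for the adaptive lasso}

In the following conditions, $C_0\ge1$ and $\eps\in(0,1]$ do not depend on $n$.
\begin{enumerate}[($\mathcal C$.1)]
\item\label{C:model} $\bX$ has conditional intensity \eqref{eq:model} with parameter $\bbeta_0$. Almost surely, $\ell$ is finite on $\{\|\bbeta-\bbeta_0\|\le\eps\}$.
\item\label{C:lip} For all $u\in S$, $\lambda(u,\emptyset)\le\alpha_n$ and $\|\bz(u,\emptyset)\|_\infty\le C_0$. Whenever $u\notin\bx\cup\by$ and $A(u,\bx\cup\by)<\infty$, we have, with $\bw=\bz(u,\bx)-\bz(u,\by)$,
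\begin{gather}
\max\big\{\|\bw\|_\infty,\ \min(1,\|\bw\|_{(s_n)}),\ |\bbeta_0^\top\bw|\big\}\le A(u,\bx\triangle\by),\label{eq:lip}\\
\log\frac{\lambda(u,\bx)}{\lambda(u,\emptyset)}\le\sum_{v\in\bx}\{C_0\bar g(u,v)-\eps g(u,v)\}.\label{eq:rep}
\end{gather}
\item\label{C:ruelle} For all $k\ge1$, $\rho^{(k)}(u_1,\dots,u_k)\le C_0^k\prod_{i=1}^k\lambda(u_i,\emptyset)$.
\item\label{C:edge} $\int_W\int_{S\setminus D}\bar g(u,v)\,\pi(\dd v)\pi(\dd u)\le C_0\sqrt{\mu_n}$.
\item\label{C:id} There are $T_n\ge1$ and a measurable family $(\bX'_u)_{u\in W}$ of point processes on $D$, each obeying the bound in \ref{C:ruelle} (for instance $\bX'_u=\bX\cap D$), such that, with $\psi(x)=\min(|x|,T_n)$,
\[
\inf_{\bphi\in\cK}\int_W\EE\Big[\psi\{\bphi^\top\bz(u,\bX'_u)\}^2\,\one\{A^*(u,\bX'_u)\le C_0\}\Big]\pi(\dd u)\ge\eps\mu_n .
\]
\item\label{C:dim} As $n\to\infty$, $T_n^2s_n\log(ep_n/s_n)/\mu_n\to0$.
\item\label{C:tau} As $n\to\infty$,
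\[
T_na_n\sqrt{s_n}=o_\P(1)\qquad\text{and}\qquad\frac1{b_n}\Bigg(\sqrt{\frac{s_n+\log p_n}{\mu_n}}+a_n\sqrt{s_n}\Bigg)=o_\P(1).
\]
\end{enumerate}

We comment on these in turn. If $g_0$ is bounded, \eqref{eq:rep} follows from \eqref{eq:lip} after enlarging $C_0$, and the finiteness in \ref{C:model} follows from \ref{C:lip}--\ref{C:ruelle}. Inequality \eqref{eq:lip} says that the influence of a point is summable. It allows any number of Strauss, Geyer saturation or area-interaction statistics with bounded radii and saturation levels, possibly multiplied by bounded covariates, provided one point has a bounded effect on $\log\lambda$. One may add boundedly many long range pair kernels with integrable decay. For $d\le5$ these include the Lennard-Jones kernels, with $g_0(r)=C(r^{-12}+r^{-6})$. Hard cores and unsaturated triplet counts are excluded.

Condition \ref{C:ruelle} is the Ruelle bound. It follows from local stability by iterating \eqref{eq:gnz}, but it is weaker: \citet{ruelle} proves it at every constant activity for superstable lower regular pair potentials, such as the Lennard-Jones potential. Condition \ref{C:edge} controls edge effects. Its left-hand side vanishes if $S=D$, or if $g$ has finite range and $W$ is $D$ eroded by that range. Bounded $\alpha_n$ corresponds to increasing domains. The case $\alpha_n\to\infty$ corresponds to infill with interactions at scale $\alpha_n^{-1/d}$. A variant for infill with a fixed range is given at the end of Appendix~\ref{app:thm}.

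Condition \ref{C:id} involves only an expectation. It is a truncated and restricted form of the lower bound on the eigenvalues of $\EE\bH(\bbeta_0;\bX)$ assumed by \citet{cbc}. It can be checked as follows.

\begin{proposition}\label{prop:id}
Assume \ref{C:model}--\ref{C:ruelle}, and let $c,C,R>0$ be fixed. After enlarging $C_0$ and decreasing $\eps$, condition \ref{C:id} holds in each of the following cases, where the inequalities are required for all $\bphi\in\cK$.
\begin{enumerate}[(a)]
\item With bounded $T_n$, if $\bphi^\top\EE\bH(\bbeta_0;\bX)\bphi\ge c\mu_n$ and $\EE\int_W|\bphi^\top\bz_D(u,\bX)|^3\lambda(u,\bX\cap D)\dd u\le C\mu_n$.
\item With a given $T_n$, if, for $N_u=\{v\in D:|u-v|_n\le R,\ g(u,v)\le C_0\}$,
\[
\int_W\Big[\psi\{\bphi^\top\bz(u,\emptyset)\}^2+\int_{N_u}\psi\{\bphi^\top\bk(u,v)\}^2\pi(\dd v)\Big]\pi(\dd u)\ge c\,\pi(W).
\]
\item With $T_n=O(\sqrt{s_n})$, if $\bphi^\top\EE\bH(\bbeta_0;\bX)\bphi\ge c\mu_n$, the model is pairwise, $\lambda(u,\bx)\le C\lambda(u,\emptyset)$, and $g_0$ is bounded with bounded support.
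\end{enumerate}
\end{proposition}

Criterion (b) does not involve the Gibbs distribution. As an example, take $S=D=W=[0,n]^d$, $R_0=1$ and the Rademacher functions $R_j(x)=\mathrm{sign}\sin(2^j\pi x)$, $j\ge1$. For $0\le j\le q_n$, use the covariates $R_j(u_1)$, where $u_1$ is the first coordinate, and the pair kernels $R_j(\|u-v\|^d)\one(\|u-v\|\le1)$. Add the kernel $\|u-v\|^{-d-1}\one(\|u-v\|>1)$. Suppose that $\log\lambda(u,\emptyset)$ is uniformly bounded, and that the true pair potential is repulsive and uniformly bounded. Then \ref{C:model}--\ref{C:edge} hold. The Paley--Zygmund inequality for Rademacher sums gives (b) with $T_n=1$, however large $q_n$ is.

\begin{theorem}\label{thm}
Assume \ref{C:model}--\ref{C:dim}. If \ref{C:tau} also holds, then with probability tending to one $Q$ has a unique maximizer $\hat\bbeta$, and:
\begin{enumerate}[(i)]
\item Consistency: $\|\hat\bbeta-\bbeta_0\|=O_\P\big(\sqrt{s_n/\mu_n}+a_n\sqrt{s_n}\big)$.
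\item Sparsity: $\P(\hat\beta_j=0\text{ for all }j\notin I)\to1$.
\end{enumerate}
Without \ref{C:tau}, the following holds for a constant $C$ independent of $n$.
\begin{enumerate}[(i),start=3]
\item Lasso rate: suppose $a_n\le t_n\le b_n$, where $t_n>0$ is deterministic and $T_nt_n\sqrt{s_n}\to0$. With probability at least $1-Cr_n/(t_n\sqrt{s_n})-o(1)$, $Q$ has maximizers and they all satisfy $\|\hat\bbeta-\bbeta_0\|\le Ct_n\sqrt{s_n}$.
\end{enumerate}
For (i) and (ii), it suffices that \ref{C:id} hold for vectors $\bphi$ supported on $I$, and that $T_n^2s_n/\mu_n\to0$ in place of \ref{C:dim}.
\end{theorem}

When $a_n=O_\P(\mu_n^{-1/2})$, the rate in (i) is $\sqrt{s_n/\mu_n}$ and does not depend on $p_n$. Part (iii) covers the ordinary lasso. With all weights equal to $Kr_n/\sqrt{s_n}$, its error is at most $CKr_n$ with probability at least $1-C/K-o(1)$, however small the active coefficients are.

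\begin{table}[htbp]
\centering
\begin{tabular}{lll}
\hline
&\citet{cbc}&Theorem~\ref{thm}\\
\hline
Dimension&$p_n^4=o(\mu_n)$&$T_n^2s_n\log(ep_n/s_n)=o(\mu_n)$\\
Rate&$\sqrt{p_n/\mu_n}$&$\sqrt{s_n/\mu_n}$\\
$b_n$ must dominate&$p_n/\sqrt{\mu_n}$&$\sqrt{(s_n+\log p_n)/\mu_n}$\\
Range&finite&summable decay\\
Stability&local stability&Ruelle bound\\
Score and random curvature&assumed&proved\\
\hline
\end{tabular}
\caption{Results for the conditional intensity when $a_n=O_\P(\mu_n^{-1/2})$.}\label{tab}
\end{table}

Table~\ref{tab} compares the two theorems. Their hypotheses are not nested in general, because \ref{C:lip} and \ref{C:id} replace assumptions of a different kind. They are nested for the Strauss-type models of Proposition~\ref{prop:id}(c). There, the eigenvalue, growth and tuning conditions of \citet{cbc} imply \ref{C:id}--\ref{C:tau}, and $p_n^4=o(\mu_n)$ is relaxed to $s_n^2\log(ep_n/s_n)=o(\mu_n)$. We do not know whether the factor $T_n^2$ in \ref{C:dim} is necessary when $T_n\to\infty$.

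\subsection{Choice of the tuning parameters and optimality}

When $p_n$ exceeds $\mu_n$, the unpenalized estimator cannot be relied on to build weights. We use the multi-stage scheme of \citet{zhang}; see also \citet{fan}. Given deterministic $t_n,h_n>0$, let $\hat\bbeta^{(0)}$ maximize $Q$ with all weights equal to $t_n$. Let $\hat\bbeta^{(k+1)}$ maximize $Q$ with weights $t_n\one(|\hat\beta^{(k)}_j|\le h_n)$.

\begin{corollary}\label{cor}
Assume \ref{C:model}--\ref{C:dim}, $\min_{j\in I}|\beta_{0,j}|\ge2h_n$ and
\[
\sqrt{\log(ep_n)/\mu_n}=o(t_n),\qquad t_n=o(h_n),\qquad T_nt_n\sqrt{s_n}\to0 .
\]
If $k_n\ge\log_2\mu_n$, then $\|\hat\bbeta^{(k_n)}-\bbeta_0\|=O_\P(\sqrt{s_n/\mu_n})$. If in addition $s_n=o(\mu_nh_n^2)$, the weights $\tau_{n,j}=h_n\one(|\hat\beta_j^{(k_n)}|\le h_n)$ satisfy \ref{C:tau}. With probability tending to one, the resulting estimator then has support $I$ and equals the maximum pseudo-likelihood estimator computed with $I$ known.
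\end{corollary}

A standard testing argument shows that the class covered by our conditions admits no better rate.

\begin{proposition}\label{prop:low}
Let $2\le s_n\le p_n$, $p_n\ge3$, $S=D=W=[0,1]^d$ and $z_j(u,\bx)=R_{j-1}(u_1)$. Let $\Theta$ be the set of $\bbeta$ for which $(\beta_2,\dots,\beta_{p_n})$ has norm at most one and at most $s_n-1$ non-zero entries, and the mean number of points is $\mu_n$. Conditions \ref{C:model}--\ref{C:id} hold uniformly on $\Theta$ with $T_n=1$. For a universal $c>0$, every estimator $\tilde\bbeta$ satisfies
\[
\sup_{\bbeta\in\Theta}\P_{\bbeta}\big\{\|\tilde\bbeta-\bbeta\|\ge c\min(1,r_n)\big\}\ge c .
\]
Moreover, every estimator of $\{j\ge2:\beta_j\ne0\}$ fails with probability at least $c$ for some $\bbeta\in\Theta$ whose non-zero entries of index $j\ge2$ are at least $c\min(1,\sqrt{\log(p_n)/\mu_n})$.
\end{proposition}

For bounded $T_n$, the rate in Theorem~\ref{thm}(iii) is thus minimax, and \ref{C:dim} is necessary for uniformly consistent estimation. Taking $p_n=s_n$ shows that $\sqrt{s_n/\mu_n}$ is optimal even when $I$ is known. Exact selection in Corollary~\ref{cor} requires coefficients of larger order than $\sqrt{(s_n+\log p_n)/\mu_n}$. This matches the lower bound when $s_n=O(\log p_n)$; we do not claim it is optimal otherwise.

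\appendix

\section{Bounds for the score}\label{app:score}

We drop the index $n$. The letters $c,C$ denote positive constants that depend only on $d$, $g_0$ and the constants in the assumptions. Put $m=\pi(W)$, $\lambda_D(u)=\lambda(u,\bX\cap D)$ and
\[
\chi(u,\bx)=\frac{\lambda(u,\bx)}{\lambda(u,\emptyset)},\qquad G(u,\bx)=\|\bz_D(u,\bx)\|_\infty,\qquad Y(u,\bx)=\exp\Big\{C_0\sum_{v\in\bx}\bar g(u,v)\Big\}.
\]
Omitted arguments are $(u,\bX)$. Since $\pi(\dd v)\le\alpha\,\dd v$, a change of variables and dominated convergence give, uniformly in $n$ and $u$,
\begin{equation}\label{eq:g}
\int\bar g(u,v)\pi(\dd v)\le C,\qquad\int\min\{1,g(u,v)/M\}\pi(\dd v)\to0\quad(M\to\infty).
\end{equation}
Likewise, $\omega(\eta)=\sup_{n,u}\int g(u,v)\one\{g(u,v)\le\eta\}\pi(\dd v)$ tends to $0$ with $\eta$. Expanding the product and using \ref{C:ruelle}, we get for $h\ge0$
\begin{equation}\label{eq:pgf}
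\EE\prod_{v\in\bX}\{1+h(v)\}\le\exp\Big(C_0\int h\,\dd\pi\Big).
\end{equation}
Hence each moment of $Y(u,\bX)$ is bounded uniformly in $n$ and $u$. Also, uniformly in $n$ and $u$,
\begin{equation}\label{eq:tight}
\P\{A(u,\bX)>M\}\le\EE\sum_{v\in\bX}\min\{1,g(u,v)/M\}\to0\quad(M\to\infty).
\end{equation}
In particular $A(u,\bX)$ is almost surely finite, and by \eqref{eq:gnz} so is $A(v,\bX\setminus v)$ for all $v\in\bX$. Condition \ref{C:lip} gives
\begin{equation}\label{eq:env}
G(u,\bx)\le C_0+A(u,\bx\cap D),\qquad e^{-A(u,\bx)}\le\chi(u,\bx)\le Y(u,\bx)e^{-\eps A(u,\bx)}.
\end{equation}
Thus $\chi$ times any fixed polynomial in $A$ is at most $CY$. Since $\mu=\int_W\EE\chi\,\dd\pi$, \eqref{eq:tight} and \eqref{eq:env} yield
\begin{equation}\label{eq:mom}
cm\le\mu\le Cm,\qquad\EE\int_We^{\eps G}\lambda_D\,\dd u\le C\mu .
\end{equation}

The next lemma is a Gibbs analogue of Nemirovski's inequality for independent sums \citep{dumbgen}. It combines the smoothness of $\ell^q$ norms with an integration by parts of the kind used by \citet{chatterjee} for scalar scores of spin systems. Write $\mathsf D_uF(\bx)=F(\bx\cup u)-F(\bx)$.

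\begin{lemma}\label{lem:nem}
Let $\bX$ satisfy \eqref{eq:gnz}. Let $\bh$ be a vector-valued function such that $\sum_{u\in\bX\cap W}\|\bh(u,\bX\setminus u)\|$ and $\int_W\|\bh\|\lambda\,\dd u$ are square integrable. Define the innovation
\[
\bdelta(\bx)=\sum_{u\in\bx\cap W}\bh(u,\bx\setminus u)-\int_W\bh(u,\bx)\lambda(u,\bx)\dd u .
\]
Then, for $2\le q<\infty$,
\[
\EE\|\bdelta(\bX)\|_q^2\le(q-1)\,\EE\int_W\|\bh(u,\bX)\|_q\,\|\mathsf D_u\bdelta(\bX)\|_q\,\lambda(u,\bX)\dd u .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the gradient of the convex function $\bw\mapsto\|\bw\|_q^2/2$. It is continuous, $\|\Gamma(\bw)\|=O(\|\bw\|)$, and $\bw^\top\Gamma(\bw)=\|\bw\|_q^2$. For $\bw\ne0$, the Hessian is $(q-1)\|\bw\|_q^{2-q}\mathrm{diag}(|w_j|^{q-2})$ minus a positive semidefinite matrix. By convexity and H\"older's inequality, its quadratic form lies between $0$ and $(q-1)\|\cdot\|_q^2$. The Cauchy--Schwarz inequality for this form, integrated along a segment, gives
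\[
|\bh^\top\{\Gamma(\bw')-\Gamma(\bw)\}|\le(q-1)\|\bh\|_q\|\bw'-\bw\|_q .
\]
Now apply \eqref{eq:gnz} to $\one_W(u)\bh(u,\bx)^\top\Gamma\{\bdelta(\bx\cup u)\}$. All terms are absolutely integrable by assumption, and we obtain
\[
\EE\,\bdelta(\bX)^\top\Gamma\{\bdelta(\bX)\}=\EE\int_W\bh^\top\big[\Gamma\{\bdelta(\bX\cup u)\}-\Gamma\{\bdelta(\bX)\}\big]\lambda\,\dd u .
\]
The two displays prove the lemma.
\end{proof}

\begin{proposition}\label{prop:score}
Under \ref{C:model}--\ref{C:edge}, the vector $\bxi=\ell^{(1)}(\bbeta_0)/\mu$ satisfies
\[
\EE\|\bxi_I\|\le C\sqrt{s/\mu},\qquad\EE\|\bxi\|_{(k)}\le C\sqrt{k\log(ep/k)/\mu}\quad(1\le k\le p).
\]
\end{proposition}

\begin{proof}
Write $\mu\bxi=\bdelta+\mathbf b$, where $\bdelta$ is the innovation of $\bz_D$ and $\mathbf b=\int_W\bz_D(\lambda-\lambda_D)\dd u$.

We first check the integrability required in Lemma~\ref{lem:nem}. By \eqref{eq:env}, $(G+G^2)\chi\le CY$. Since $G(v,\bX\cup u)\le C_0+A(v,\bX)+A(u,\bX\cup v)$, we also have
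\[
G(u,\bX\cup v)G(v,\bX\cup u)\chi(u,\bX\cup v)\chi(v,\bX)\le CY(u,\bX)Y(v,\bX).
\]
Expanding the square of the sum and applying \eqref{eq:gnz} twice, we see that both second moments are finite.

Next,
\[
\|\mathsf D_u(\bz_D\chi)(v,\bX)\|_\infty\le C\bar g(u,v)Y(v,\bX).
\]
Indeed, if $g(u,v)\ge1$, each of the two terms of the difference is at most $CY(v,\bX)$. If $g(u,v)<1$, adding $u$ changes $\bz_D(v,\bX)$ by at most $g(u,v)$ in sup norm, and $\chi(v,\bX)$ by at most $2g(u,v)\chi(v,\bX)$. Therefore, by the symmetry of $g$,
\[
\|\mathsf D_u\bdelta\|_\infty\le G(u,\bX)+A(u,\bX)+C\int\bar g(u,v)Y(v,\bX)\pi(\dd v).
\]
With \eqref{eq:g}, \eqref{eq:env} and the moments of $Y$, this gives $\EE\int_WG\|\mathsf D_u\bdelta\|_\infty\lambda\,\dd u\le C\mu$. Lemma~\ref{lem:nem} now yields, for every deterministic index set $J$,
\[
\EE\|\bdelta_J\|_q^2\le Cq|J|^{2/q}\mu .
\]
Taking $J=I$ and $q=2$ gives $\EE\|\bdelta_I\|^2\le Cs\mu$. Taking all indices and $q=2\log(ep/k)$, and using $\|\bdelta\|_{(k)}^2\le k^{1-2/q}\|\bdelta\|_q^2$, gives $\EE\|\bdelta\|_{(k)}^2\le C\mu k\log(ep/k)$.

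For $\mathbf b$, we distinguish in the same way the cases $A(u,\bX\setminus D)\ge1$ and $A(u,\bX\setminus D)<1$. This gives
\[
G\,|\chi(u,\bX)-\chi(u,\bX\cap D)|\le CY\min\{1,A(u,\bX\setminus D)\}\le C\sum_{v\in\bX\setminus D}\bar g(u,v)Y(u,\bX\setminus v).
\]
By the expansion used for \eqref{eq:pgf}, the last sum has mean at most $C\int_{S\setminus D}\bar g(u,v)\pi(\dd v)$. Hence $\EE\|\mathbf b\|_\infty\le C\sqrt\mu$ by \ref{C:edge}. Since $\|\mathbf b\|_{(k)}\le\sqrt k\|\mathbf b\|_\infty$, the proof is complete.
\end{proof}

\section{A lower bound for the curvature}\label{app:curv}

For $\btheta\in\RR^p$, put $f_{\btheta}=\btheta^\top\bz_D$. Then
\begin{equation}\label{eq:exp}
\ell(\bbeta_0+\btheta)-\ell(\bbeta_0)=\mu\,\btheta^\top\bxi-\cR(\btheta),\qquad\cR(\btheta)=\int_W(e^{f_{\btheta}}-1-f_{\btheta})\lambda_D\,\dd u .
\end{equation}

\begin{proposition}\label{prop:curv}
Assume \ref{C:model}--\ref{C:ruelle}, \ref{C:id} and \ref{C:dim}. There are constants $\kappa,c>0$ such that, for large $n$, with probability at least $1-e^{-c\mu/T^2}$,
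\begin{equation}\label{eq:rsc}
\cR(r\bphi)\ge\kappa\mu r^2\qquad\text{for all }\bphi\in\cK\text{ and }0\le r\le1/T .
\end{equation}
\end{proposition}

The proof shows that informative local patterns occur with positive frequency in every phase. This idea underlies the consistency of pseudo-likelihood on lattices \citep{comets}. We pass from one direction to all of $\cK$ by Maurey's empirical method, as in the small-ball approach of \citet{lecue}.

\begin{proof}
Call $\btheta$ admissible if $\|\btheta\|\le2$ and $\|\btheta\|_1\le6\sqrt s$. Separating the $s$ largest entries of $\bw$ from the others shows that $|\btheta^\top\bw|\le8\|\bw\|_{(s)}$ for such $\btheta$. If $A(u,\bx\cup\by)<\infty$ and $g(u,\cdot)<1$ on $\bx\triangle\by$, it follows that
\begin{equation}\label{eq:flip}
|f_{\btheta}(u,\bx)-f_{\btheta}(u,\by)|\le8A(u,\bx\triangle\by).
\end{equation}
To see this, split $\bx\triangle\by$ into finitely many parts with $A(u,\cdot)<1$ and apply \eqref{eq:lip} to each. Define
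\[
F_{\btheta}(u,\bx)=\psi\{f_{\btheta}(u,\bx)\}^2e^{-A(u,\bx)},\qquad\cE_{\btheta}(\bx)=\int_WF_{\btheta}(u,\bx)\pi(\dd u),
\]
with $F_{\btheta}=0$ where $A=\infty$. We have $|\mathsf D_vF_{\btheta}(u,\bx)|\le17T^2\bar g(u,v)$. This is clear if $g(u,v)\ge1$, and follows from \eqref{eq:flip} otherwise. So for admissible $\btheta$ and finite $\bx\triangle\by$,
\begin{equation}\label{eq:Elip}
|\cE_{\btheta}(\bx)-\cE_{\btheta}(\by)|\le CT^2|\bx\triangle\by| .
\end{equation}

\emph{Step 1: reduction to local patterns.}
Let $\gamma,\eta\in(0,1)$ be chosen below, and put $L=C_0/\eta$. Let $B_u=\{v\in S\setminus u:g(u,v)>\eta\}$. There is $R<\infty$, depending only on $\eta$ and $g_0$, such that $|u-v|_n\le R$ on $B_u$. Let $\Pi_u=\sum_{k\ge0}(\pi|_{B_u})^{\otimes k}/k!$, viewed as a measure on finite subsets of $B_u$. Its mass $e^{\pi(B_u)}$ is bounded uniformly in $n$ and $u$. For $u\in W$ and $\by\subset B_u$, set
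\[
H_{\btheta}(u,\by)=\big[\psi\{f_{\btheta}(u,\by)\}-\gamma\big]_+^2\,\one\{A^*(u,\by)\le C_0\}.
\]
Let $\Lambda_{\btheta}$ be the measure $H_{\btheta}(u,\by)\Pi_u(\dd\by)\pi(\dd u)$, and $|\Lambda_{\btheta}|$ its mass. Wherever $H_{\btheta}>0$,
\begin{equation}\label{eq:y}
A(u,\by)\le C_0,\qquad|\by|\le L,\qquad\sum_{v\in\by}A(v,\by\setminus v)\le L .
\end{equation}

For $\bphi\in\cK$, \eqref{eq:flip} and the monotonicity of $A^*$ in $\bx$ give
\[
\psi\{f_{\bphi}(u,\bx)\}^2\one\{A^*(u,\bx)\le C_0\}\le3H_{\bphi}(u,\bx\cap B_u)+3\gamma^2+192C_0A(u,\bx\setminus B_u).
\]
Take $\bx=\bX'_u$, and bound $H_{\bphi}(u,\bx\cap B_u)$ by the sum of $H_{\bphi}(u,\by)$ over all $\by\subseteq\bx\cap B_u$. Condition \ref{C:id} and the Ruelle bound for $\bX'_u$ then give
\[
\eps\mu\le3C_0^L|\Lambda_{\bphi}|+\{3\gamma^2+192C_0^2\omega(\eta)\}m .
\]
By \eqref{eq:mom}, we can fix $\gamma$ and then $\eta$ so that the last term is at most $\eps\mu/2$ and $8\omega(\eta)/\gamma\le1/(16C_0)$. For some constant $\kappa_1>0$, we obtain
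\begin{equation}\label{eq:mass}
|\Lambda_{\bphi}|\ge4\kappa_1m\qquad\text{for all }\bphi\in\cK .
\end{equation}
In Steps 2 and 3, $\btheta$ is a fixed admissible vector with $|\Lambda_{\btheta}|\ge\kappa_1m$, and $\Lambda\le\Lambda_{\btheta}$ is the multiple of $\Lambda_{\btheta}$ with mass $\kappa_1m$. No constant depends on $\btheta$.

\emph{Step 2: most patterns have uncrowded surroundings.}
Let $\hat g(u,w)$ equal $1$ if $|u-w|_n\le R$, and $\min\{1,g_0(|u-w|_n-R)\}$ otherwise. Then $\hat g$ is symmetric, $\int\hat g(u,w)\pi(\dd w)\le C$, and $\bar g(v,w)\le\hat g(u,w)$ for $v\in B_u\cup u$. For $M\ge1$, say that $(u,\by)$ is \emph{quiet} for $\bx$ if
\[
A(u,\bx\setminus B_u)\le\gamma/8\qquad\text{and}\qquad\sum_{w\in\bx}\{\hat g(u,w)+A(w,\by)\}\le M .
\]
If it is not quiet, then $\sum_{w\in\bx}h(u,\by,w)\ge1$, where
\[
h(u,\by,w)=\frac8\gamma\,g(u,w)\one(w\notin B_u)+\min\Big\{1,\frac{\hat g(u,w)+A(w,\by)}M\Big\}.
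\]
Let $|\by|\le L$. Then $h(u,\by,w)\le(8/\gamma+1+L)\hat g(u,w)$. By \eqref{eq:g} and the choice of $\eta$, we can also fix $M$ so that $\int h(u,\by,w)\pi(\dd w)\le1/(8C_0)$ for all such $(u,\by)$. Since $H_{\btheta}\le T^2$, the function $\bar h(w)=\int h(u,\by,w)\Lambda(\dd u,\dd\by)$ satisfies
\[
\bar h\le C_1T^2,\qquad\int\bar h\,\dd\pi\le\frac{\kappa_1m}{8C_0}.
\]
Put $\sigma=1/(C_1T^2)$. Then $e^{\sigma\bar h}-1\le2\sigma\bar h$, so \eqref{eq:pgf} gives $\EE\exp\{\sigma\sum_{w\in\bX}\bar h(w)\}\le e^{\sigma\kappa_1m/4}$. By Markov's inequality, the event $\Omega=\{\sum_{w\in\bX}\bar h(w)\le\kappa_1m/2\}$ satisfies
\[
\P(\Omega^c)\le e^{-\sigma\kappa_1m/4}.
\]
On $\Omega$, the pairs that are quiet for $\bX$ have $\Lambda_{\btheta}$-measure at least $\kappa_1m/2$.

\emph{Step 3: inserting a pattern.}
For a constant $\kappa_2>0$ chosen below, let $\Xi(\bx)=\exp[-\{\cE_{\btheta}(\bx)-\kappa_2m\}_+/T^2]$. We claim that, for all $u\in W$,
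\begin{equation}\label{eq:swap}
\EE\Big[\Xi(\bX)\int H_{\btheta}(u,\by)\one\{(u,\by)\text{ quiet for }\bX\}\Pi_u(\dd\by)\Big]\le C_2\,\EE\{\Xi(\bX)F_{\btheta}(u,\bX)\},
\end{equation}
where $C_2$ does not depend on $\kappa_2$.

For $\by=\{y_1,\dots,y_k\}$ in lexicographic order, put $\chi(\by\mid\bx)=\prod_i\chi(y_i,\bx\cup\{y_1,\dots,y_{i-1}\})$. Let $\P_u$ be the law of $\bX$ restricted to the event $\{\bX\cap B_u=\emptyset\}$. Decomposing according to $|\bX\cap B_u|$ and iterating \eqref{eq:gnz}, we have for $\Phi\ge0$
\begin{equation}\label{eq:dlr}
\EE\Phi(\bX)=\iint\Phi(\bx\cup\by')\chi(\by'\mid\bx)\,\Pi_u(\dd\by')\P_u(\dd\bx).
\end{equation}
This writes the left-hand side of \eqref{eq:swap} as an integral over $(\bx,\by',\by)$. Suppose that $H_{\btheta}(u,\by)>0$ and that $(u,\by)$ is quiet for $\bx\cup\by'$. Then $|\by'|\le M$, and almost everywhere
\begin{align*}
\chi(\by'\mid\bx)&\le e^{C_0M^2}&&\text{by \eqref{eq:rep} and }\bar g(v,w)\le\hat g(u,w),\\
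\chi(\by\mid\bx)&\ge e^{-M-L}&&\text{by \eqref{eq:env} and \eqref{eq:y}},\\
\Xi(\bx\cup\by')&\le e^{C(M+L)}\,\Xi(\bx\cup\by)&&\text{by \eqref{eq:Elip}},\\
H_{\btheta}(u,\by)&\le e^{C_0+1}F_{\btheta}(u,\bx\cup\by)&&\text{by \eqref{eq:flip} and }A(u,\bx)\le\gamma/8 .
\end{align*}
The integrand is therefore at most $C\,\Xi(\bx\cup\by)F_{\btheta}(u,\bx\cup\by)\chi(\by\mid\bx)$. Integrating out $\by'$ costs a bounded factor, and a second use of \eqref{eq:dlr} proves \eqref{eq:swap}.

Integrate \eqref{eq:swap} with respect to $\pi$ on $W$. By Step 2 and $\Xi\le1$,
\[
\frac{\kappa_1m}2\{\EE\Xi-\P(\Omega^c)\}\le C_2\EE(\Xi\,\cE_{\btheta})\le2C_2\kappa_2m\big(\EE\Xi+e^{-\kappa_2m/T^2}\big).
\]
For the last inequality, split according to whether $\cE_{\btheta}\le2\kappa_2m$. The function $xe^{-x/T^2}$ decreases for $x\ge T^2$, and $2\kappa_2m\ge T^2$ for large $n$ by \ref{C:dim}. Choosing $\kappa_2=\kappa_1/(8C_2)$ gives
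\begin{equation}\label{eq:point}
\P\{\cE_{\btheta}(\bX)\le\kappa_2m\}\le\EE\Xi\le2\P(\Omega^c)+e^{-\kappa_2m/T^2}\le3e^{-cm/T^2}.
\end{equation}

\emph{Step 4: uniformity.}
Let $k=C_3s$, for an integer $C_3$ chosen below. Consider the averages of $k$ vectors taken from $\{0,\pm6\sqrt s\,\mathbf e_1,\dots,\pm6\sqrt s\,\mathbf e_p\}$, where $(\mathbf e_j)$ is the canonical basis. Let $\mathcal T$ be the deterministic set of those averages $\btheta$ that are admissible and have $|\Lambda_{\btheta}|\ge\kappa_1m$. Then
\[
\log|\mathcal T|\le\log\binom{2p+k}k\le Cs\log(ep/s)=o(m/T^2).
\]
By \eqref{eq:point}, for large $n$ we have $\min_{\btheta\in\mathcal T}\cE_{\btheta}(\bX)>\kappa_2m$ with probability at least $1-e^{-c\mu/T^2}$. Fix such a realization and $\bphi\in\cK$.

Consider the measures $\nu_1=\one\{A^*(u,\by)\le C_0\}\Pi_u(\dd\by)\pi(\dd u)$ and $\nu_2=e^{-A(u,\bX)}\pi(\dd u)$, with $u\in W$. By \eqref{eq:env}, $\int G^2\dd\nu_i\le Cm$ for $i=1,2$, with a deterministic constant. Let $\btheta$ be the average of $k$ independent vectors, each equal to $6\sqrt s\,\mathrm{sign}(\phi_j)\mathbf e_j$ with probability $|\phi_j|/(6\sqrt s)$, and to $0$ with the remaining probability. Under this auxiliary randomization, $\btheta$ has mean $\bphi$. The mean of $\|\btheta-\bphi\|^2$ is at most $36/C_3$, and that of $\int(f_{\btheta}-f_{\bphi})^2\dd\nu_i$ is at most $36Cm/C_3$. If $C_3$ is large enough, some outcome therefore satisfies
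\[
\|\btheta-\bphi\|\le1,\qquad\int(f_{\btheta}-f_{\bphi})^2\dd\nu_1\le\kappa_1m,\qquad\int(f_{\btheta}-f_{\bphi})^2\dd\nu_2\le\kappa_2m/4 .
\]
The functions $\psi$ and $(\psi-\gamma)_+$ are $1$-Lipschitz. The triangle inequality in $L^2(\nu_1)$ and \eqref{eq:mass} show that $\btheta\in\mathcal T$. The triangle inequality in $L^2(\nu_2)$ then gives $\cE_{\bphi}(\bX)\ge\kappa_2m/4$.

Finally, $e^x-1-x\ge e^{-1}\min(x^2,1)$ for all real $x$. Hence, for $0\le r\le1/T$,
\begin{equation}\label{eq:last}
\cR(r\bphi)\ge e^{-1}r^2\int_W\psi(f_{\bphi})^2\lambda_D\,\dd u .
\end{equation}
Since $\lambda_D(u)\ge\lambda(u,\emptyset)e^{-A(u,\bX)}$, the integral is at least $\cE_{\bphi}(\bX)$. With \eqref{eq:mom}, this proves \eqref{eq:rsc}.
\end{proof}

\section{Proofs of Theorem~\ref{thm} and Corollary~\ref{cor}}\label{app:thm}

We work on the event \eqref{eq:rsc}, whose probability tends to one. The following lemma is a weighted form of the usual cone argument \citep{negahban}. The use of the largest entries of the score to reach $\log(ep/s)$ follows \citet{bellec}.

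\begin{lemma}\label{lem:det}
Let $J\supseteq I$ with $|J|\le2s$, and let $t>0$ be such that $\tau_j\ge t$ for $j\notin J$. Put
\[
\zeta=\|\btau_I\|+\|\bxi_J\|+\Big\{\sum_j(|\xi_j|-t/2)_+^2\Big\}^{1/2}.
\]
If $\zeta\le2t\sqrt s$ and $\zeta<\kappa/T$, then $Q$ has maximizers, and they all lie within distance $\zeta/\kappa$ of $\bbeta_0$.
\end{lemma}

\begin{proof}
The set $U=\{\btheta:Q(\bbeta_0+\btheta)\ge Q(\bbeta_0)\}$ is closed, convex and contains $0$. For $\btheta\in U$, \eqref{eq:exp} gives
\[
\cR(\btheta)/\mu\le\btheta^\top\bxi+\|\btau_I\|\|\btheta\|-t\|\btheta_{J^c}\|_1\le\zeta\|\btheta\|-\frac t2\|\btheta_{J^c}\|_1 .
\]
Since $\cR\ge0$, we get $\|\btheta\|_1\le(\sqrt2+4)\sqrt s\|\btheta\|$. Thus $\btheta/\|\btheta\|\in\cK$ if $\btheta\ne0$. If also $\|\btheta\|\le1/T$, then \eqref{eq:rsc} yields $\|\btheta\|\le\zeta/\kappa<1/T$. So $U$ has no point of norm $1/T$, and by convexity it has none of larger norm. Hence $U$ is compact, and the upper semicontinuous function $Q$ attains its maximum on $\bbeta_0+U$.
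\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
(i)--(ii) We use a primal-dual witness argument \citep{wainwright}. Let $\tilde\bbeta$ maximize $Q$ among vectors supported on $I$. Put $\zeta=\|\btau_I\|+\|\bxi_I\|$. By Proposition~\ref{prop:score}, \ref{C:dim} and \ref{C:tau},
\[
\zeta\le a_n\sqrt s+O_\P(\sqrt{s/\mu})=o_\P(1/T).
\]
Apply Lemma~\ref{lem:det} with $J=I$, infinite weights outside $I$, and $t$ large. With probability tending to one, $\tilde\bbeta$ exists and $\|\tilde\bbeta-\bbeta_0\|\le\zeta/\kappa<\eps$. It remains to show that $\tilde\bbeta$ is the only maximizer of $Q$.

By \ref{C:model}, $\tilde\bbeta$ is interior to the set where $\ell$ is finite, so we may differentiate under the integral. With $f=f_{\tilde\bbeta-\bbeta_0}$,
\[
\ell^{(1)}(\tilde\bbeta)=\mu\bxi-\int_W\bz_D(e^f-1)\lambda_D\,\dd u .
\]
Optimality gives $|\ell^{(1)}_j(\tilde\bbeta)|\le\mu\tau_j$ for $j\in I$. Therefore
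\[
V:=\int_Wf(e^f-1)\lambda_D\,\dd u=(\tilde\bbeta-\bbeta_0)^\top\{\mu\bxi-\ell^{(1)}(\tilde\bbeta)\}\le\mu\zeta^2/\kappa .
\]
Where $f\le\eps G/2$, we have $(e^f-1)^2\le f(e^f-1)e^{\eps G/2}$. Elsewhere, $G|e^f-1|\le(2/\eps)f(e^f-1)$. The Cauchy--Schwarz inequality and \eqref{eq:mom} thus give
\[
\int_WG|e^f-1|\lambda_D\,\dd u\le\Big(V\int_WG^2e^{\eps G/2}\lambda_D\,\dd u\Big)^{1/2}+\frac{2V}\eps\le\mu\zeta\,O_\P(1).
\]
By Proposition~\ref{prop:score} with $k=1$, it follows that
\[
\mu^{-1}\|\ell^{(1)}(\tilde\bbeta)\|_\infty\le O_\P(1)\big\{\sqrt{(s+\log p)/\mu}+a_n\sqrt s\big\}.
\]
By \ref{C:tau}, this is smaller than $b_n$ with probability tending to one. The concavity of $\ell$ and the first-order conditions on $I$ give, for every $\bbeta$,
\[
Q(\bbeta)-Q(\tilde\bbeta)\le\sum_{j\notin I}\big\{\mu^{-1}|\ell_j^{(1)}(\tilde\bbeta)|-\tau_j\big\}|\beta_j| .
\]
So $\tilde\bbeta$ is a global maximizer, and every maximizer is supported on $I$. By \eqref{eq:rsc}, $f_{\bphi}(\cdot,\bX)$ is not almost everywhere zero on $W$ for any unit vector $\bphi$ supported on $I$. Hence $\ell$ is strictly concave on that subspace wherever it is finite, and the maximizer is unique.

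This argument uses \eqref{eq:rsc} only for vectors supported on $I$. Applying Proposition~\ref{prop:curv} to the statistics $\bz_I$, for which $p=s$, proves the last assertion of the theorem.

(iii) By Proposition~\ref{prop:score} and Markov's inequality, $\|\bxi\|_{(s)}\le t_n\sqrt s/2$ with probability at least $1-Cr_n/(t_n\sqrt s)$. On this event, at most $s$ entries of $\bxi$ exceed $t_n/2$ in absolute value. Lemma~\ref{lem:det} then applies for large $n$ with $J=I$ and $t=t_n$, because $\zeta\le t_n\sqrt s+2\|\bxi\|_{(s)}\le2t_n\sqrt s=o(1/T)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Proposition~\ref{prop:score}, $\|\bxi\|_\infty\le t/2$ with probability tending to one. Assume this, and take $n$ so large that $3t\le\kappa h$ and $2t\sqrt s<\kappa/T$. Put $d_k=\|\hat\bbeta^{(k)}-\bbeta_0\|$. Lemma~\ref{lem:det} gives $d_0\le2t\sqrt s/\kappa\le1$.

Suppose that $d_k\le2t\sqrt s/\kappa$. The set $M_k=\{j:|\hat\beta_j^{(k)}-\beta_{0,j}|\ge h\}$ has $|M_k|\le d_k^2/h^2\le s$. At the next stage, the weights vanish on $I\setminus M_k$ and equal $t$ outside $J=I\cup M_k$. Thus
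\[
\zeta\le\|\bxi_I\|+\tfrac32t\sqrt{|M_k|}\le2t\sqrt s .
\]
Lemma~\ref{lem:det} gives both $d_{k+1}\le2t\sqrt s/\kappa$ and $d_{k+1}\le\|\bxi_I\|/\kappa+d_k/2$. By induction, $d_{k_n}\le2\|\bxi_I\|/\kappa+1/\mu=O_\P(\sqrt{s/\mu})$.

If $s=o(\mu h^2)$, then $M_{k_n}=\emptyset$ with probability tending to one. The final weights then have $a_n=0$ and $b_n\ge h$, so \ref{C:tau} holds. By Theorem~\ref{thm}, with probability tending to one the final estimator vanishes outside $I$ and lies within $h$ of $\bbeta_0$. It therefore maximizes $\ell$ among vectors supported on $I$, and its support is $I$.
\end{proof}

\paragraph{Infill with a fixed range.}
Let $g$ be any symmetric kernel, depending on $n$, with $0\le g\le C_0$ and $\sup_u\int g(u,v)\pi(\dd v)\le C_0$. This includes weak interactions with a diverging number of neighbours. Replace \ref{C:id} by
\[
\P\Big\{\inf_{\bphi\in\cK}\bphi^\top\bH(\bbeta_0;\bX)\bphi\ge\eps\mu\Big\}\to1,
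\]
which is the Hessian bound used by \citet{cbc}, restricted to $\cK$. Then Theorem~\ref{thm} holds with $T=C'\sqrt s\log(2+\mu)$ for a large constant $C'$. Indeed, \eqref{eq:g} still holds, hence so do \eqref{eq:mom} and Proposition~\ref{prop:score}. Since $|f_{\bphi}|\le6\sqrt s\,G$ on $\cK$, the integral in \eqref{eq:last} is at least
\[
\bphi^\top\bH(\bbeta_0;\bX)\bphi-36s\int_WG^2\one\{G>T/(6\sqrt s)\}\lambda_D\,\dd u .
\]
By \eqref{eq:mom}, the last term has mean at most $Cs\mu(2+\mu)^{-\eps C'/12}=o(\mu)$. So \eqref{eq:rsc} holds with probability tending to one, and the rest of the proof is unchanged.

\section{Proofs of Propositions~\ref{prop:id} and~\ref{prop:low}}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
(a) By \eqref{eq:gnz} and \eqref{eq:env},
\[
\EE(A^*-A)(u,\bX)=\int\bar g(u,v)\,\EE(A\chi)(v,\bX)\,\pi(\dd v)\le C .
\]
With \eqref{eq:tight}, this shows that $\P\{A^*(u,\bX)>M\}\to0$ uniformly as $M\to\infty$. Consider the measure $\lambda_D(u)\dd u\,\dd\P$, with $u\in W$, and the set $\mathcal B=\{|f_{\bphi}|>M\}\cup\{A^*>M\}$. Its first part has measure at most $C\mu/M^3$. Its second part has measure at most $\int_W\{\EE Y^2\,\P(A^*>M)\}^{1/2}\dd\pi$. By H\"older's inequality, we can therefore fix $M$ so that the integral of $f_{\bphi}^2$ over $\mathcal B$ is at most $c\mu/2$. Outside $\mathcal B$, we have $\chi(u,\bX\cap D)\le e^{C_0M}$. This gives \ref{C:id} with $\bX'_u=\bX\cap D$ and $T=M$.

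(b) Let $\bX'_u$ be a Poisson process with intensity measure $\pi|_{N_u}$, whose mass is at most $C$. Keep only the configurations with at most one point, for which $A^*\le C_0$. The expectation in \ref{C:id} is then at least
\[
e^{-C}\Big[\psi\{f_{\bphi}(u,\emptyset)\}^2+\int_{N_u}\psi\{f_{\bphi}(u,\{v\})\}^2\pi(\dd v)\Big].
\]
We conclude with $\psi(x-y)^2\le2\psi(x)^2+2\psi(y)^2$ and \eqref{eq:mom}.

(c) Choose $R$ and $C_0$ so that $N_u$ contains all points of $D$ that interact with $u$. For $T=6C_0\sqrt s$, the truncation in (b) is inactive. By \ref{C:ruelle} with $k=1,2$ and the Cauchy--Schwarz inequality,
\[
\EE\{f_{\bphi}^2\,\chi(u,\bX\cap D)\}\le C\Big[\{\bphi^\top\bz(u,\emptyset)\}^2+\int_{N_u}\{\bphi^\top\bk(u,v)\}^2\pi(\dd v)\Big].
\]
Integrating over $W$ gives the hypothesis of (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:low}]
The process is Poisson, so \ref{C:model}--\ref{C:edge} hold with $g_0=0$. Under the probability $\pi/\mu$, the variables $z_j$, $j\ge2$, are independent signs with means $\tanh\beta_j$. Let $\bphi=(\phi_1,\bphi')$ be a unit vector. The variance of $\bphi^\top\bz$ is at least $(1-\tanh^21)\|\bphi'\|^2$, and its mean is at least $|\phi_1|-\|\bphi'\|$ in absolute value. Its second moment is thus bounded below. Its fourth moment is bounded above, since the mean is at most $2$ in absolute value and the summands are independent and bounded by $|\phi_j|$. The Paley--Zygmund inequality gives \ref{C:id} with $T=1$.

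Let $\P_0$ be the law of the homogeneous Poisson process with intensity $\mu$. For $\bbeta\in\Theta$, the Kullback--Leibler divergence is
\[
\mathrm{KL}(\P_{\bbeta},\P_0)=\mu\sum_{j\ge2}(\beta_j\tanh\beta_j-\log\cosh\beta_j)\le\frac\mu2\sum_{j\ge2}\beta_j^2 .
\]
We use the following form of \citet[Theorem~2.5]{tsybakov}. If $M\ge2$ and $\mathrm{KL}(\P_i,\P_0)\le(\log M)/10$ for $1\le i\le M$, then every test between $\P_0,\dots,\P_M$ has maximal error probability at least a universal $c>0$.

The Varshamov--Gilbert bound and its sparse version \citep{tsybakov,raskutti} provide $M\ge2$ vectors in $\{-1,0,1\}^{p-1}$, with $\log M\ge cs\log(ep/s)$, each having $s-1$ non-zero entries, at mutual distances at least $c\sqrt s$. Multiply them by $c'\min(1,r_n)/\sqrt s$ and use them as $(\beta_2,\dots,\beta_p)$. For small $c'$, the divergence condition holds. These parameters are separated from one another, and from that of $\P_0$, by a constant multiple of $\min(1,r_n)$. This proves the first bound. For the second, use the $M=p-1$ parameters with a single non-zero entry of index $j\ge2$, equal to $c'\min(1,\sqrt{\log(p)/\mu})$.
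\end{proof}

\end{document}
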